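# SHARP EXPONENTS FOR GENERATOR-AWARE MEASUREMENT DESIGN UNDER KERNEL LOSS

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much budget can be saved by using a generative model to choose which variables to measure. Individuals have $d$ binary items of equal cost, any subset may be measured, the target follows no parametric model, and error is a kernel distance between joint laws. Let $\Phi^\star$ be the normalized first-order risk of the best adaptive interview, and $\Phi^{\rm pan}$ that of the best design whose panels are chosen before the individual is seen. We show that uniformly random panels of random size attain $O(\sqrt{\Phi^\star})$ for every population. With an inaccurate generator the bound persists, up to a factor $\log d$, after adding the generator's KL error per item. We then give a panel design, computed from polynomially many conditional samples, that attains $\widetilde O((\Phi^{\rm pan})^{3/4})$ at the reference population. Both exponents are optimal in the worst case. No panel design improves the first, and no adaptive algorithm limited to $2^{d^{1/5}}$ conditional samples improves either.

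## 1 Introduction

Split questionnaires and targeted assays lower the cost of studying a population by recording few variables per individual. A generator trained on complete historical records can serve such a study in two ways: it can impute the skipped variables, and it can choose the recorded ones. Anonymous (2027) develop the second use. Their method, GAMD, evaluates every panel in a fixed library and asymptotically attains the oracle allocation when the target is a low-dimensional exponential tilt of the reference.

That result leaves open what the oracle is worth. It does not bound the oracle's advantage over a design that ignores the generator, or its disadvantage against an interview whose next question depends on earlier answers. Evaluating panels one at a time is also infeasible when all $2^d$ subsets are allowed. We therefore ask: *for an arbitrary population, how much of the attainable saving is available with no design, and how much with a design that can be computed?*

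We answer this for binary items of equal cost, unrestricted panels, and a kernel loss. Risk is normalized so that complete measurement of items with constant variance has value of order one, and the reciprocal of the value is called the *saving*. If a benchmark saves a factor $g$, the following savings can be guaranteed, up to logarithmic factors, when the generator is accurate. No exponent in the table can be increased.

| Class of designs | Benchmark: best panel design | Benchmark: best interview |
|---|---|---|
| Panels chosen without the generator | $g^{1/2}$ | $g^{1/2}$ |
| Panels or interviews, polynomially many conditional samples | $g^{3/4}$ | $g^{1/2}$ |
| Panels, unlimited computation | $g$ | $g^{1/2}$ |

Our contributions are:

- We prove that one random design, with the generator used only for imputation, obtains the square root of every attainable saving. The accompanying finite-budget bound holds for every target and every generator (Theorem 1).
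- We give a polynomial-time design that obtains the three-quarter power of the saving of the best allocation over all $2^d$ panels. It needs no structural assumption on the reference (Theorem 2).
- We prove matching lower bounds, both for panel designs and for adaptive algorithms that access the reference by conditional sampling (Theorems 3 and 4).

## 2 Related Work

**Design and estimation with planned missingness.** Split-questionnaire methods optimize panel allocations within parametric or linear models (Raghunathan & Grizzle, 1995; Chipperfield & Steel, 2009; Jang et al., 2022). The closest work is Anonymous (2027), from whom we take the acquisition problem, the sampling interface, and the use of conditional expectations to value panels. They also show that marginals of fixed order cannot determine a good allocation. Efficient estimation under a given missingness design is treated by Robins et al. (1994) and Berrett (2024). Debiased model predictions underlie prediction-powered inference (Angelopoulos et al., 2023) and its use for survey allocation (Ye & Yoganarasimhan, 2026). We know of no earlier comparison of random, computable and optimal designs that holds for every population.

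**Adaptive acquisition.** Generative models have been used to select questions sequentially (Ma et al., 2018; Li & Oliva, 2021; Wang et al., 2026). Guarantees for greedy selection usually assume exact or approximate submodularity of the objective (Golovin & Krause, 2011; Das & Kempe, 2011), which our objective lacks. Quadratic adaptivity gaps are known in property testing under symmetry assumptions (Goldreich & Trevisan, 2003).

**Tools.** Our estimator is the randomized telescoping sum of McLeish (2011) and Rhee & Glynn (2015). Lemma 1 is Maurey's sampling argument (Pisier, 1981). Lemma 3 is a form of the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012). The greedy step is related to maximum-entropy sampling (Shewry & Wynn, 1987) and uses the recursion of Nemhauser et al. (1978). The computational lower bounds combine polynomial shares (Shamir, 1979) with the planting of a set that an oracle rarely reveals (Svitkina & Fleischer, 2011).

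## 3 Problem Formulation

**Populations and loss.** Individuals are independent draws $X\sim Q$ on $\{0,1\}^d$, with $d\ge2$. Let $\Delta(x,y)$ be the fraction of items on which $x$ and $y$ differ. Fix a map $\psi$ into a Euclidean space with

$$\Delta(x,y)\le\|\psi(x)-\psi(y)\|^2\le2\Delta(x,y). \tag{1}$$

Put $\mu_Q=\mathbb E_Q\psi(X)$. The loss is $\mathrm{MMD}^2(\widehat Q,Q)=\|\mu_{\widehat Q}-\mu_Q\|^2$ (Gretton et al., 2012). The kernel $e^{-\Delta(x,y)}$ satisfies (1) and gives a metric on joint laws. This metric emphasizes low-order marginals and is much weaker than KL. The choice $\psi(x)=x/\sqrt d$ gives the classical A-criterion for item means.

**Interviews and panels.** An *interview* $\pi$ is a randomized procedure that reads at least one item of an individual, choosing each question from the earlier answers. Its transcript $T$ includes its random seed. It is a *panel design* if the set read depends only on the seed. Its cost $c_Q(\pi)$ is the expected fraction of items read.

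**Objective.** A possibly randomized function $\zeta$ of the transcript is *unbiased* if $\mathbb E[\zeta\mid X]=\psi(X)$ holds $Q$-almost surely. The *value* of $\pi$ is

$$\Phi_Q(\pi)=c_Q(\pi)\inf_{\zeta\ \text{unbiased}}\mathbb E\|\zeta-\mu_Q\|^2. \tag{2}$$

Averaging over individuals, with $B$ questions in expectation, gives risk $\Phi_Q(\pi)\,d/B$. Let $\Phi_Q^\star$ and $\Phi_Q^{\rm pan}$ be the infima of (2) over interviews and over panel designs. Complete measurement shows that $\Phi_Q^\star\le\Phi_Q^{\rm pan}\le1/2$.

We call $Q$ *balanced* if its average item variance is at least $1/8$. By (1), complete measurement then has value at least $1/8$, and $\Phi_Q^\star\ge1/(8d)$.

**Generator access.** A *call* to the generator specifies $(S,x_S)$ and returns a *completion* drawn from $Q_0(\cdot\mid X_S=x_S)$, where $Q_0$ is the reference law. It returns an error symbol if the event has probability zero.

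Throughout, entropies are in nats, and $c$, $C$, $\lesssim$, $\gtrsim$, $\asymp$ involve only universal constants.

## 4 Algorithm: Nested Panels of Random Length

The algorithm builds nested panels $\varnothing=S_0\subset S_1\subset\dots\subset S_L=[d]$ and gives each individual one of them. Most individuals receive a short panel. The occasional long panel removes the bias of imputation.

### 4.1 Ordering the Items

In the *blind ordering*, $S_l$ consists of the first $l$ items of a uniformly random permutation, drawn afresh for each individual.

The *guided ordering* is computed once. For $X\sim Q_0$ and a completion $\widetilde X$ given $X_S$, let

$$r_j(S)=\mathbb P(X_j\ne\widetilde X_j).$$

To form $S_{l+1}$, estimate all $r_j(S_l)$ from $d^{11}$ simulated pairs and add the unread item with the largest estimate. Then add one uniformly random unread item, if any remain. We have not optimized the simulation size.

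### 4.2 Acquisition and Estimation

Fix weights $1=a_1\le\dots\le a_L$, and put $a_0=0$.

**Algorithm 1**

1. For each individual, draw $N\in[L]$ with $\mathbb P(N\ge l)=1/a_l$ and measure $X_{S_N}$.
2. For each $l\le N$, draw a completion $\widetilde X^{(l)}$ given $X_{S_l}$. If a call returns the error symbol, fill the unread items arbitrarily.
3. Compute
$$\zeta=\psi(\widetilde X^{(1)})+\sum_{l=2}^N a_l\big(\psi(\widetilde X^{(l)})-\psi(\widetilde X^{(l-1)})\big). \tag{3}$$
4. Return the signed measure $\widehat Q$ on the completions obtained by averaging (3) over individuals.

The estimate is unbiased for every target, whatever the generator. Projecting it in MMD onto the probability laws can only reduce its loss.

## 5 Theoretical Analysis

We first justify the benchmark and relate it to prediction for one individual. We then state the two guarantees and their converses.

**Proposition 1 (Local minimax benchmark).** *Fix $Q$ and $\delta\in(0,1)$. Consider strategies that interview individuals in sequence, choose each interview from past data, and ask at most $B$ questions. Over all such strategies and all estimators,*

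$$\liminf_{B\to\infty}\frac Bd\,\inf\ \sup_{Q':\,|dQ'/dQ-1|\le\delta}\mathbb E\,\mathrm{MMD}^2(\widehat Q,Q')\ge(1-\delta)^2\Phi_Q^\star .$$

Thus neither bias nor adaptation across individuals improves on $\Phi^\star_Q$ to first order.

Define the *residual* of a transcript by

$$\rho(T)=\frac2d\sum_j\mathbb E\operatorname{Var}(X_j\mid T).$$

This is the expected fraction of errors in a draw from the conditional law of $X$ given $T$. Let $\rho^\star(t)$ be the infimal residual among procedures of cost at most $t$, which may now ask nothing.

**Proposition 2 (Population design and individual completion).** *For every $Q$, the quantity $\Gamma=\sup_{t>0}t\rho^\star(t)$ satisfies*

$$\Gamma/2\le\Phi_Q^\star\le32\lceil\log_2d\rceil^2\,\Gamma.$$

Population-level and instance-wise acquisition therefore have the same difficulty up to logarithms. This link drives the remaining results. Below, $B$ is the expected number of questions.

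**Theorem 1 (Random panels attain the square root).** *Use the blind ordering.*

*(i) If $a_l=l^{3/4}$, the resulting panel design $\pi$ satisfies $\Phi_Q(\pi)\le57\sqrt{\Phi_Q^\star}$ for every $Q$.*

*(ii) If $a_l=l$, then for every reference $Q_0$, every target $Q$, and every number of individuals,*

$$\mathbb E\,\mathrm{MMD}^2(\widehat Q,Q)\le\frac dB\,(1+\ln d)\Big(19\sqrt{\Phi_Q^\star}+\frac{4D_{\rm KL}(Q\|Q_0)}d\Big). \tag{4}$$

The benchmark in (4) is an adaptive interview tuned to the target itself. Population shift and training error enter only through the KL error per item, so the total divergence may grow with $d$.

**Theorem 2 (A computable design attains the three-quarter power).** *Use the guided ordering with $a_l=l$. For every $Q_0$, the resulting panel design $\pi$ is computed with polynomially many calls and satisfies*

$$\mathbb E\,\Phi_{Q_0}(\pi)\le C(\ln d)^3\big(\Phi_{Q_0}^{\rm pan}\big)^{3/4}, \tag{5}$$

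*where the expectation is over the ordering. For every target $Q\le\Lambda Q_0$, the risk of Algorithm 1 is at most $\Lambda d/B$ times the right side of (5).*

The exponent comes from two bounds on the residual after a fraction $t$ of the items is read. Write $\Phi=\Phi^{\rm pan}_{Q_0}$. The random items alone give order $\sqrt{\Phi/t}$. The greedy items reduce the entropy of every competing panel, and the random items then give order $\Phi/t^{3/2}$, up to logarithms. The geometric mean of these bounds is $\Phi^{3/4}/t$.

**Theorem 3 (Limits of panels).** *For infinitely many $d$:*

*(i) Some balanced $Q$ has $\Phi_Q^\star\le C/d$ and $\Phi_Q^{\rm pan}\ge c/\sqrt d$.*

*(ii) For every panel design $\pi$ fixed in advance, some balanced $Q$ has $\Phi_Q^{\rm pan}\le C/d$ and $\Phi_Q(\pi)\ge c/\sqrt d$.*

**Theorem 4 (Limits of computation).** *Consider any algorithm that accesses $Q_0$ only through calls and outputs an interview $\pi$. Suppose it makes at most $2^{d^{1/5}}$ calls to construct $\pi$, and at most that many in each run of $\pi$. Each of the following holds for infinitely many $d$.*

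*(i) Some balanced $Q_0$ has $\Phi_{Q_0}^{\rm pan}\le C(\ln d)^2/d$ and $\mathbb E\,\Phi_{Q_0}(\pi)\ge c\,d^{-3/4}$.*

*(ii) Some balanced $Q_0$ has $\Phi_{Q_0}^\star\le C\sqrt{(\ln d)/d}$ and $\mathbb E\,\Phi_{Q_0}(\pi)\ge c(\ln d)^{-3}\sqrt{\Phi_{Q_0}^\star}$.*

Theorem 4 needs no complexity assumption and places no limit on the final estimator. Since balanced populations have $\Phi^\star\ge1/(8d)$, the four theorems give the following.

**Corollary 1.** *Over balanced populations, $\Phi^{\rm pan}/\Phi^\star=O(\sqrt d)$, and polynomially many calls yield a design whose expected value is within a factor $\widetilde O(d^{1/4})$ of $\Phi^{\rm pan}$. For infinitely many $d$, the first bound is tight up to a constant and the second up to logarithms.*

## 6 Extremal Populations

Let $K=2^b$ with $b$ large. In each construction we finally double the number of items by appending copies of one independent fair bit, the *common bit*. This makes the population balanced.

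**Skip pattern.** There are $K$ groups of $K$ items and a uniform address in $[K]$, written in $b$ bits. The addressed group contains independent fair bits, and the other groups are zero. An interview can follow the address, while a panel cannot.

**Hidden secret.** Let $n=K^2$, and let $\mathcal C\subset\mathbb F_n^{\,n}$ consist of the evaluation tables of polynomials of degree less than $n/2$. Let $\Sigma$ be a set of at most $2^{bK}$ secrets. An instance is specified by a set $J$ of $8bK$ positions and a function $F:\mathbb F_n^J\to\Sigma$. An individual consists of *shares* $Y$, uniform on $\mathcal C$, and a *payload* $W$ drawn from a fixed kernel given the secret $s=F(Y_J)$. The secret is cheap to read once $J$ is known, but calls rarely reveal $J$. We use two payloads.

**Block payload.** The shares are written in binary, and $\Sigma=[K]^K$. The payload has $K$ blocks, each with $K$ groups of $K^2$ items. In block $i$, group $s_i$ is all ones and the other groups are zero. Here $d\asymp K^4$.

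**Chain payload.** Each share is written in one-hot form. Let $g_0$ be the least power of two that is at least $4b$. Put $g_i=2^ig_0$ and $t_i=2^{i-1}$, and define $R$ by $g_R=K^3$. Let $Z_0=s\in\Sigma=\{0,1\}^{g_0}$, and let $Z_i\in\{0,1\}^{g_i}$ be independent and uniform for $1\le i\le R$.

The payload has $R$ levels of $K^4$ items. Level $i$ is split into $g_i$ equal groups. One item per group is *active* and carries the corresponding bit of $Z_i$, and the others are zero.

The active positions at level $i$ are determined by $Z_{i-1}$. Read its first $4bt_i\le g_{i-1}$ bits as a polynomial of degree less than $t_i$ over $\mathbb F_{K^4}$. Evaluate this polynomial at $g_i$ fixed distinct points, and keep $\log_2(K^4/g_i)$ bits of each value. For uniform $Z_{i-1}$, the positions are uniform and $t_i$-wise independent. Here $d\asymp bK^4$.

## 7 Conclusion

For binary items under kernel loss, half of any attainable saving, on a logarithmic scale, comes from imputation alone. A computable design raises this share to three quarters against the best panel allocation. Against adaptive interviews, no algorithm making polynomially many calls improves on the exponent of random panels. These are worst-case statements, and particular generators may allow more. They do not cover KL loss, restricted panel libraries, or lower bounds for generators that expose exact probabilities.

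## A Values and Residuals

This section converts values into residuals and back. The residual decreases as a transcript grows. Applying (1) to two conditionally independent draws gives

$$\rho(T)\le2\,\mathbb E\|\psi(X)-\mathbb E[\psi(X)\mid T]\|^2. \tag{6}$$

Write $\rho_0$ for the residual of the empty transcript. An unbiased $\zeta$ has variance at least $\rho_0/2$, and an interview has cost at least $1/d$. Hence

$$\rho_0\le2d\,\Phi_Q(\pi). \tag{7}$$

**Lemma 1 (Repetition).** *For $t>0$, run $\pi$ independently $k=\lfloor t/c_Q(\pi)\rfloor$ times on one individual. The combined transcript has cost at most $t$ and residual at most $2\Phi_Q(\pi)/t$.*

*Proof.* Let $\zeta_1,\dots,\zeta_k$ be the copies of an unbiased estimator of variance $V$. Write $V=\sigma^2+w$, where $\sigma^2$ is the variance of $\psi(X)$. The errors $\zeta_i-\psi(X)$ are centered and independent given $X$. The predictor $\mu_Q+(k+1)^{-1}\sum_i(\zeta_i-\mu_Q)$ of $\psi(X)$ therefore has mean squared error

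$$\frac{\sigma^2+kw}{(k+1)^2}\le\frac V{k+1}\le\frac{c_Q(\pi)V}t.$$

Apply (6). The case $k=0$ is included. □

For the converse, consider an interview in $L$ stages whose last stage determines $X$. Stop it after an independent stage $N$ with $\mathbb P(N\ge l)=1/a_l$.

**Lemma 2 (Random stopping).** *Let $\widetilde X^{(l)}$ be any guess based on the first $l$ stages, with $\widetilde X^{(L)}=X$. Then (3) is unbiased, and*

$$\mathbb E\|\zeta-\mu_Q\|^2\le2\sum_{l=1}^L(a_l-a_{l-1})\,\mathbb E\Delta(X,\widetilde X^{(l-1)}). \tag{8}$$

*Suppose the cumulative costs are bounded by a nondecreasing sequence $(\bar c_1,\dots,\bar c_L)$, and the residuals by a positive nonincreasing sequence $(\bar\rho_0,\dots,\bar\rho_{L-1})$. Then suitable weights give value at most*

$$2L^2\max_l\bar c_l\,\bar\rho_{l-1}. \tag{9}$$

*Proof.* Put $\psi_l=\psi(\widetilde X^{(l)})$ and $D_l=\psi_l-\psi_{l-1}$, so that $\zeta=\psi_0+\sum_{l\le N}a_lD_l$. Averaging over $N$ alone gives $\mathbb E_N\zeta=\psi_L$ and

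$$\mathbb E_N\|\zeta-\psi_0\|^2=\sum_{i,j}a_{\min(i,j)}\langle D_i,D_j\rangle=\sum_{l=1}^L(a_l-a_{l-1})\|\psi_L-\psi_{l-1}\|^2.$$

The variance over $N$ is the same sum without the term $l=1$. The remaining variance is that of $\psi(X)$. It is at most $\mathbb E\|\psi_L-\psi_0\|^2$, because $\psi_0$ is independent of $X$. Now (1) gives (8).

For (9), draw the guesses from the conditional laws under $Q$. The cost is at most $\sum_l\bar c_l/a_l$, and the variance is at most $2\sum_la_l\bar\rho_{l-1}$. Take $a_l$ proportional to $(\bar c_l/\bar\rho_{l-1})^{1/2}$. □

*Proof of Proposition 2.* Lemma 1 gives the lower bound. A procedure of cost at most $1/(2d)$ asks nothing with probability at least $1/2$, independently of $X$. Thus $\rho_0\le4d\Gamma$, and we may assume $\Gamma>0$.

Let $L=\lceil\log_2d\rceil$. Begin with one arbitrary question. At stage $l<L$, run a nearly optimal procedure of cost $2^l/d$, and at stage $L$ read everything. Then (9) applies with $\bar c_l=2^{l+1}/d$ and $\bar\rho_l=4d\Gamma2^{-l}$. □

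*Proof of Proposition 1.* Let $\mathcal H$ be the mean-zero subspace of $L^2(Q)$. For $h\in\mathcal H$ put $Q_h=(1+h)Q$ and $Ah=\mathbb E_Q[h\psi]$, so that $\mu_{Q_h}=\mu_Q+Ah$.

For a deterministic decision tree $\tau$, let $\Pi_\tau$ be conditional expectation under $Q$ given its leaf. If $\|h\|_\infty\le\delta$, the Fisher information of $\tau$ at $h$ in direction $f$ is

$$\sum_{\text{leaves }E}\frac{\mathbb E_Q[f\mathbf 1_E]^2}{Q_h(E)}\le\frac{\langle f,\Pi_\tau f\rangle}{1-\delta}.$$

Also $c_{Q_h}(\tau)\ge(1-\delta)c_Q(\tau)$.

Choose a smooth prior supported in $\{\|h\|_\infty<\delta\}$ whose information matrix is at most $\nu I$, with $0<\nu<\infty$. Let $n_\tau$ be the expected number of uses of $\tau$ under this prior, and add $\nu$ to the count of complete measurement. Put $n=\sum_\tau n_\tau$. Let $\pi$ choose $\tau$ with probability $n_\tau/n$, and set $M=\sum_\tau n_\tau\Pi_\tau/n\succ0$.

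The budget constraint gives $n\,c_Q(\pi)\le B/((1-\delta)d)+\nu$. Conditional informations add across individuals, so the total information of data and prior is at most $nM/(1-\delta)$. The matrix van Trees inequality (Gill & Levit, 1995) bounds the Bayes error matrix below by the inverse of this total. The Bayes risk is therefore at least $(1-\delta)\operatorname{tr}(AM^{-1}A^*)/n$.

Finally, $\zeta=\mu_Q+\Pi_\tau M^{-1}(\psi-\mu_Q)$, defined coordinatewise, is unbiased for $\pi$ and has variance $\operatorname{tr}(AM^{-1}A^*)$. This trace is thus at least $\Phi_Q^\star/c_Q(\pi)$. The risk is at least $(1-\delta)^2\Phi_Q^\star\,d/(B+\nu d)$. □

## B Proof of the Square-Root Guarantee

If another transcript predicts many items better than ours, then a random item is informative about that transcript. The next lemma shows that this cannot last long.

**Lemma 3 (Random questions).** *Suppose a transcript $\mathcal F$ is followed by $k$ questions, each uniform among the unread items if any remain. Other questions may be interleaved. Let $\mathcal G_i$ be the transcript just before the $i$th random question. For any transcript $T$ of the same individual generated with an independent seed,*

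$$\rho(\mathcal G_k)\le\rho(T)+I(X;T\mid\mathcal F)/k.$$

*Proof.* Let $p_j=\mathbb P(X_j=1\mid\mathcal G_i)$ and $p_j'=\mathbb P(X_j=1\mid\mathcal G_i,T)$. The law of total variance gives

$$\mathbb E\operatorname{Var}(X_j\mid\mathcal G_i)\le\mathbb E\operatorname{Var}(X_j\mid T)+\mathbb E(p_j'-p_j)^2.$$

The difference $p_j'-p_j$ vanishes on read items. By Pinsker's inequality, $2(p_j'-p_j)^2$ is at most the KL divergence between the two Bernoulli laws. If $j_i$ is the $i$th random item, it follows that

$$\rho(\mathcal G_k)\le\rho(\mathcal G_i)\le\rho(T)+I(X_{j_i};T\mid\mathcal G_i,j_i).$$

By the chain rule and data processing, the last terms sum over $i\le k$ to at most $I(X;T\mid\mathcal F)$. □

Given its seed, a procedure's possible answer strings form a prefix code. A transcript of cost at most $t$ therefore satisfies $I(X;T\mid\mathcal F)\le td\ln2$. Taking $T$ from Lemma 1 yields

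$$\rho(\mathcal G_k)\le\inf_{t>0}\Big(\frac{2\Phi_Q^\star}t+\frac{td\ln2}k\Big)\le2.36\sqrt{\Phi_Q^\star\,d/k}. \tag{10}$$

For the blind ordering, (10) bounds the residual $\rho_{k-1}$ after $k-1$ items.

*Proof of Theorem 1(i).* The cost is $d^{-1}\sum_{l\le d}l^{-3/4}\le4d^{-3/4}$. Use completions from $Q$. By (8) and (10), the variance is at most

$$4.72\sqrt{\Phi_Q^\star d}\int_0^d\tfrac34x^{-3/4}\,dx=14.16\sqrt{\Phi_Q^\star}\,d^{3/4}.$$

Multiply the two bounds. □

*Proof of Theorem 1(ii).* Assume $D_{\rm KL}(Q\|Q_0)<\infty$. Given $X_{S_l}$, let $p$ and $p_0$ be the conditional laws of an unread item under $Q$ and $Q_0$. Let $\alpha$ and $\alpha_0$ be the probabilities that two bits differ under $p\otimes p$ and $p\otimes p_0$. Comparing Hellinger distance with KL gives $(\sqrt{\alpha_0}-\sqrt\alpha)^2\le D_{\rm KL}(p\|p_0)$. Hence $\alpha_0\le2\alpha+2D_{\rm KL}(p\|p_0)$.

Let $\kappa_l$ be the expectation of $D_{\rm KL}(p\|p_0)$ for a uniformly random unread item. Then

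$$\mathbb E\Delta(X,\widetilde X^{(l)})\le2\rho_l+2\kappa_l,\qquad\sum_{l<d}\kappa_l=D_{\rm KL}(Q\|Q_0),$$

where the identity is the chain rule along the random permutation. By (8) and (10), the variance is at most $19d\sqrt{\Phi_Q^\star}+4D_{\rm KL}(Q\|Q_0)$. Each individual costs at most $1+\ln d$ questions in expectation, which proves (4). □

## C Proof of the Three-Quarter Guarantee

We work under $Q_0$. Fix a panel design of value $\Phi\le1$, and put $\lambda=5\ln d$ and $\epsilon=e^{-\lambda}=d^{-5}$. Let $\mathcal F_i$ be the transcript of $S_i$, with $S_i=[d]$ once the items run out. Averaging over the ordering, define

$$\rho_i=\rho(\mathcal F_i),\qquad H_i=H(X\mid\mathcal F_i),\qquad u_i=\mathbb E\max_jr_j(S_i).$$

We will show that

$$\rho_{l-1}\le C\lambda\,\Phi^{3/4}d/l\qquad(1\le l\le d). \tag{11}$$

If $\Phi<d^{-4}$, then (7) gives $\rho_0\le2\Phi^{3/4}$, which implies (11). So assume $d\epsilon\le\Phi$.

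**Entropy and prediction error.** A bit with mean $p$ has entropy at least $2p(1-p)$. By Gibbs' inequality, its entropy is at most $\lambda\min(p,1-p)+\ln(1+e^{-\lambda})$. Thus

$$r_j(S)\le H(X_j\mid X_S)\le\lambda r_j(S)+\epsilon. \tag{12}$$

The expected largest error among the $d$ simulated estimates is at most $\sqrt{d/(4d^{11})}=\epsilon/2$. The greedy item therefore gives

$$H_i-H_{i+1}\ge u_i-\epsilon. \tag{13}$$

For every $m>0$, Lemma 1 supplies a random panel $P$, independent of $X$ and the ordering, with $\mathbb E|P|\le m$ and residual at most $2\Phi d/m$. Subadditivity of entropy and (12) give

$$H(X_P\mid\mathcal F_i,P)\le m\lambda u_i+d\epsilon,\qquad H(X\mid X_P,P)\le\frac{2\lambda\Phi d^2}m+d\epsilon. \tag{14}$$

**The greedy items.** Fix an integer $k\in[\lambda,d]$ and take $m=k/\lambda^2$. The sum of the two bounds in (14) is at least $H_i$. Together with (13), this gives

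$$H_i\le\frac k\lambda(H_i-H_{i+1})+E,\qquad E=\frac{2\lambda^3\Phi d^2}k+3d\epsilon.$$

Hence $H_{i+1}-E\le(1-\lambda/k)(H_i-E)$, and so $H_k\le E+d\epsilon\le3\lambda^3\Phi d^2/k$. Summing (13) over $k\le i<2k$, we find an index $i<2k$ with

$$u_i\le H_k/k+\epsilon\le4\lambda^3\Phi\,(d/k)^2.$$

**The random items.** Apply Lemma 3 from round $i$, with $T=(P,X_P)$ and a new value of $m$. Here $I(X;T\mid\mathcal F_i)=H(X_P\mid\mathcal F_i,P)$. By (14),

$$\rho_{3k}\le\inf_{m>0}\Big(\frac{2\Phi d}m+\frac{4m\lambda^4\Phi d^2}{k^3}\Big)+\Phi\le6\lambda^2\Phi\,(d/k)^{3/2}.$$

Equation (10) also gives $\rho_{3k}\le3\sqrt{\Phi d/k}$. The geometric mean of the two bounds is $\sqrt{18}\,\lambda\Phi^{3/4}d/k$. Taking $k=\lfloor(l-1)/3\rfloor$ proves (11) for $l\ge3\lambda+4$. For smaller $l$, it follows from (7) and $\Phi\le1$.

**Cost and variance.** Each stage adds at most two items, so every ordering has cost at most $2(1+\ln d)/d$. By (8) and (11), the expected variance is at most $C\lambda\Phi^{3/4}d(1+\ln d)$. Letting $\Phi\downarrow\Phi_{Q_0}^{\rm pan}$ proves (5).

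Under a target $Q\le\Lambda Q_0$, the cost is unchanged, and each expectation on the right of (8) grows by at most a factor $\Lambda$. This completes the proof of Theorem 2. □

## D Proof of the Limits of Panels

We use the skip pattern, for which $d\asymp K^2$. At stage one, read the common bit. At stage two, read the address and its group. The cumulative costs are $O(K^{-2})$ and $O(K^{-1})$, and the preceding residuals are $O(1)$ and $O(K^{-1})$. By (9), $\Phi_Q^\star\lesssim K^{-2}$.

Now apply Lemma 1 to any panel design $\pi$, with $t=K^2/(2d)$. The combined panel is independent of $X$ and omits at least $K^2/2$ group items in expectation. Each lies in the addressed group with probability $1/K$, and is then a fair bit independent of all other items. The residual is therefore at least $K/(4d)$. Hence $\Phi_Q(\pi)\ge K^3/(16d^2)\gtrsim1/K$, which proves Theorem 3(i).

For part (ii), the law of the combined panel does not depend on $Q$. Some group therefore has at least $K/2$ omitted items in expectation. Fix the address at this group. The lower bound is unchanged, and the two-stage interview is now a panel design. □

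## E Proof of the Limits of Computation

We first show that calls give an attacker almost no access to the secret. We then turn an interview of small value into an attacker.

### E.1 Hiding the Secret

**Lemma 4 (Equality questions).** *Let $q\ge4$, and let $Z_1,Z_2,\dots$ be uniform on $[q]$ and $u$-wise independent. A deterministic algorithm asks at most $uq/4$ distinct questions of the form "is $Z_i=a$?". It receives at least $u$ positive answers with probability at most $(e/4)^u$. It has at most $q^u$ answer sequences with fewer than $u$ positive answers.*

*Proof.* The times of the first $u$ positive answers determine the corresponding questions, and these all hold with probability at most $q^{-u}$. There are at most $(eq/4)^u$ sets of at most $u$ times. Both claims follow. □

Fix $m$, with $m\le n/16$ for binary shares and $m\le n^2/16$ for one-hot shares. An *attacker* asks at most $m$ questions of one individual and outputs at most $m+1$ guesses of $s$. A *goal* is an event determined by $s$, $W$, the questions about $W$, and the guesses. A *share-free* attacker faces a uniform secret and has neither shares nor calls. Repeated questions are answered from memory, and the common bit is treated as part of $W$.

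**Lemma 5 (Hidden secret).** *Draw $J$ and $F$ uniformly. Suppose every share-free attacker achieves a goal with probability at most $1/4$. Then every attacker making at most $(m+2)(2^K+1)$ calls achieves it with probability at most $1/4+o(1)$ as $K\to\infty$.*

*Proof.* We modify the experiment in three steps. Write $f(y)=F(y_J)$ for the label of a codeword $y$.

*Simulating the calls.* A call restricts $Y$ to a set $\mathcal C'\subseteq\mathcal C$ and gives each secret a known likelihood $w(s)$. To answer it, one draws $y\in\mathcal C'$ with probability proportional to $w(f(y))$ and then completes the payload from its known kernel. If $w\equiv0$, the answer is the error symbol.

Put $M=|\Sigma|d^2$. If $|\mathcal C'|\le M$, evaluate $f$ on all of $\mathcal C'$ and answer exactly. Otherwise make up to $M$ uniform proposals from $\mathcal C'$, accepting each with probability $w(f(y))/\max_sw(s)$, and abort if none is accepted. The simulated and true experiments can be coupled to agree unless an abort occurs. For large $K$, the whole simulated experiment evaluates $f$ at most $N'=2^{3bK}$ times, including the individual's own label.

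*Removing $J$.* Replace $f$ by a uniformly random function on $\mathcal C$, and draw $J$ independently. Under lazy sampling of labels, the two experiments agree unless two distinct evaluated codewords coincide on $J$. Distinct codewords agree at fewer than $n/2$ positions. This event therefore has probability at most $N'^2\,2^{-8bK}=o(1)$.

Aborts are rare in the new experiment. There are at most $3^d$ sets $\mathcal C'$. By a Chernoff bound, outside an event of probability $3^d|\Sigma|e^{-d^2/8}$, every label has frequency at least $1/(2|\Sigma|)$ in every such set of size greater than $M$. Each call then aborts with probability at most $e^{-d^2/2}$. By the coupling, aborts also have probability $o(1)$ in the preceding experiment.

*Detaching the individual's secret.* Now draw $s$ uniformly and independently of $(Y,f)$. This changes nothing unless the simulator evaluates $f$ at $Y$. To bound that event in the last experiment, fix everything except $Y$. The run then depends on $Y$ only through the answers about the shares.

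For binary shares there are at most $2^m\le n^{n/4}$ answer sequences. For one-hot shares, the coordinates of $Y$ are $(n/2)$-wise independent. Lemma 4 with $q=n$ and $u=n/4$ gives the same count, outside an event of probability $(e/4)^{n/4}$. Each sequence determines at most $N'$ evaluated codewords. Since $|\mathcal C|=n^{n/2}$, the simulator evaluates $f$ at $Y$ with probability at most

$$(e/4)^{n/4}+N'n^{-n/4}=o(1).$$

In the last experiment, $(Y,f)$ is independent of $(s,W)$ and acts as internal randomness. The attacker is thus share-free. □

### E.2 From Interviews to Attackers

Given the algorithm of Theorem 4, define an attacker as follows. Construct $\pi$ and run it repeatedly on one individual, stopping before question $m+1$, with repeated questions counted. At the start and after each completed run, draw a completion given all answers so far. Each run asks at least one question, and $d^{1/5}\le K$ for large $K$. The call limit in Lemma 5 is therefore met.

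Suppose a goal satisfies the hypothesis of Lemma 5. Then some instance $(J,F)$ gives it probability at most $1/3$. Fix this instance. By Markov's inequality, with probability at least $1/3$ over the construction of $\pi$, the goal has conditional probability at most $1/2$.

Fix such a $\pi$. Let $T$ be the transcript of its first $k$ runs, where $k$ is given by Lemma 1 with $t=m/(4d)$. These runs ask at most $m$ questions with probability at least $3/4$. Hence the event

$$\mathcal E=\{\text{the }k\text{ runs finish within }m\text{ questions and the goal fails}\}$$

has probability at least $1/4$. If this forces $\rho(T)\ge\underline\rho$, then Lemma 1 gives

$$\mathbb E\,\Phi_{Q_0}(\pi)\ge\frac{m\underline\rho}{24d}. \tag{15}$$

### E.3 Proof of Theorem 4(i)

Use the block payload. For every instance, read in turn the common bit, the shares in $J$, and all shares. These stages define a panel design. Up to constants, their cumulative costs are at most $(K^{-4},b^2K^{-3},bK^{-2})$, and the preceding residuals are at most $(1,K^{-1},bK^{-2})$. By (9), $\Phi_{Q_0}^{\rm pan}\lesssim b^2K^{-4}$.

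Take $m=K^2/16$. The guesses are the secrets displayed by the completions. The goal is that some guess agrees with $s$ in at least $K/2$ blocks. For a share-free attacker, apply Lemma 4 with $q=K$ and $u=K/4$. A fixed guess succeeds with probability at most $2^KK^{-K/2}$, so the goal has probability at most

$$(e/4)^{K/4}+K^{K/4}(m+1)\,2^KK^{-K/2}=o(1).$$

On $\mathcal E$, the completion drawn after run $k$ is wrong in at least $K/2$ blocks, and hence in at least $K^3$ items. Thus $\rho(T)\ge K^3/(4d)$. Equation (15) gives $\mathbb E\,\Phi_{Q_0}(\pi)\gtrsim K^{-3}\asymp d^{-3/4}$. □

### E.4 Proof of Theorem 4(ii)

Use the chain payload. For every instance, first read the common bit. Next read the shares in $J$, compute $Z_0$, and follow the active items through the levels. This takes at most $8bK^3+2K^3$ questions. Finally read all shares. Up to constants, the cumulative costs are at most $(K^{-4},K^{-1},1)$, and the preceding residuals are at most $(1,K^{-1},K^{-2})$. The last bound holds because the one-hot shares contain only $K^2$ ones. By (9),

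$$\Phi_{Q_0}^\star\lesssim K^{-2}\asymp\sqrt{(\ln d)/d}.$$

Take $m=K^4/(32g_0)$, so that $mg_i/K^4=t_i/16$. Call a new question to an active item a *hit*. The goal is to make $t_R$ hits at level $R$.

Consider a share-free attacker. Let $E_i$ be the event that it makes its $t_i$th hit at level $i$ while each level $j<i$ has had fewer than $t_j$ hits. The goal implies some $E_i$.

To bound $\mathbb P(E_i)$, fix the attacker's randomness, the common bit, and $Z_i,\dots,Z_R$. The run up to that hit is determined by the times of the hits at levels at most $i$, together with the values found at the hits below level $i$. The number of such descriptions with $v_j<t_j$ hits at each level $j<i$ is at most

$$\frac{m^{t_i}}{t_i!}\prod_{j<i}\frac{(2m)^{v_j}}{v_j!}.$$

Each description names the items that must be active. The strings $Z_0,\dots,Z_{i-1}$ are independent, and the positions at level $j$ are $t_j$-wise independent. A description therefore occurs with probability at most $(g_i/K^4)^{t_i}\prod_{j<i}(g_j/K^4)^{v_j}$. Summing over descriptions gives

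$$\mathbb P(E_i)\le\Big(\frac e{16}\Big)^{t_i}\exp\Big(\sum_{j<i}\frac{t_j}8\Big)\le\Big(\frac{e^{9/8}}{16}\Big)^{t_i}\le5^{-t_i}.$$

These probabilities sum to at most $1/4$, as Lemma 5 requires.

On $\mathcal E$, the transcript $T$ leaves at least $g_R-t_R\ge K^3/2$ active items of level $R$ unread. Given $T$, $Y$ and $Z_0,\dots,Z_{R-1}$, the unread bits of $Z_R$ remain independent and fair. Hence $\rho(T)\ge K^3/(16d)$. By (15),

$$\mathbb E\,\Phi_{Q_0}(\pi)\gtrsim\frac1{b^3K}\gtrsim\frac{\sqrt{\Phi_{Q_0}^\star}}{(\ln d)^3}.\qquad\square$$
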